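# When Characteristics Reveal the Date: Sharp Thresholds for Machine Learning Forecasts in a Conditional Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distribution of firm characteristics changes from month to month, one stock's characteristics carry information about the date. A flexible pooled regression uses this information to fit past factor shocks. We study a model with finitely many bounded, pervasive latent factors, short-range serial dependence, and many independent blocks of characteristics that each move weakly with an exogenous aggregate state. There are $T$ months, and the mutual information $I$ between characteristics and state is of order $\log T$. For pooled least squares with enough stocks and a class rich enough to infer the date, we find the exact rate exponent of a single-stock forecast. The rate is slower than root-$T$. With independent months, the forecast is inconsistent if $\lim I/\log T>1$. Fitting latent factors jointly with machine learning loadings restores root-$T$ normality and a closed-form confidence interval, provided the number of stocks per unit of model complexity exceeds $\exp\{(\sqrt I-\sqrt{\log T})_+^2\}$ by a power of $T$. For continuous characteristics and a finite state space that is not too large, its rate exponent is minimax, conditionally on the states and in the worst case over loading classes of given complexity.

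## 1 Introduction

Most machine learning (ML) forecasts of stock returns come from a single regression of returns on characteristics, with all $N$ stocks and $T$ months pooled (Gu, Kelly and Xiu, 2020). Liao, Ma, Neuhierl and Schilling (2025), henceforth LMNS, construct forecast confidence intervals for this practice. In their theory the error comes from common factor shocks, has order $T^{-1/2}$, and has the same normal limit for a neural network as for a Fourier regression.

That theory assumes that characteristics are independent across stocks and that the model has dimension $o(\sqrt T)$. Applied work usually has neither property. Characteristics move with aggregate conditions, and the application in LMNS itself feeds 123 of them to a network with thousands of weights. This paper asks how accurately expected returns can be learned when characteristics co-move and model complexity lies between $T$ and $NT$.

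A new source of error appears in this range. Because each month has its own distribution of characteristics, a stock's characteristics are a noisy label for the month. Rank normalization does not erase the label, since it fixes marginal distributions but lets correlations move. A pooled learner lowers its loss by reading the label and reproducing that month's factor return. Out of sample, it then averages over the months that a stock resembles, and these may be very few.

We measure the label by the mutual information $I$ between a stock's characteristics and an aggregate state. Our main model has a fixed number of bounded, pervasive factors, short-range serial dependence, and many independent blocks of characteristics that each respond weakly to the state. We let $I/\log T\to\kappa>0$.

Our first results describe the cost of pooling. Suppose the learner is rich enough to infer the date and there are enough stocks for idiosyncratic noise to be negligible. Then the squared error for an individual stock has order $T^{-e(\kappa)}$, with an explicit exponent that is below one and reaches zero at $\kappa=1$. Intervals that borrow their standard error from a small series regression have coverage tending to zero. The wild bootstrap remains valid for $\kappa<1/4$. For $\kappa>1$ and independent months, the forecast is inconsistent.

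Our main result shows that this loss can be avoided, and finds how many stocks are needed to avoid it. Let $p$ be the metric entropy of an ML class that approximates the factor loadings. Least squares over loadings and latent factors gives a root-$T$ normal forecast, with a closed-form standard error, whenever $N/p$ exceeds

$$\exp\big\{(\sqrt I-\sqrt{\log T})_+^2\big\}\tag{1.1}$$

by a power of $T$. The estimator uses neither the states nor the distribution of characteristics. The result includes $\kappa>1$, where the distribution at which we forecast is asymptotically singular to the training distribution. We also prove a matching lower bound, conditional on the states and in the worst case over loading classes. For continuous characteristics and a finite state space that is not too large, no method has a better rate exponent on either side of (1.1), even if it observes the factors.

The information thresholds are low. With $T=240$, the value $\kappa=1$ corresponds to 5.5 nats, or 0.045 nats for each of 123 characteristics. We do not estimate $I$ from data, and we make no claim that a particular published network fails.

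### Related Literature

Our setting lies outside the assumptions of LMNS, so the results do not contradict their theorems. When all clusters share one covariate distribution, pooled regression attains squared error $1/T$ plus a nonparametric term in $NT$ (Cai and Yuan, 2011; Yan, Yao and Zhou, 2025; Li, 2026). We show how both terms change when the distribution varies. Barendse and Cheng (2026) study Sharpe ratio inference under accuracy conditions on the ML forecasts. Nagel (2025) interprets a time-series ML forecast as a similarity-weighted average of past returns. In our panel, such an average is the population target of the loss itself.

The factor estimator is not new. It is a nonlinear version of Kelly, Pruitt and Su (2019), close to the autoencoder of Gu, Kelly and Xiu (2021). Chen, Roussanov and Wang (2021) and Fan, Ke, Liao and Neuhierl (2022) develop theory for related sieve and period-by-period estimators. Our contribution is the threshold (1.1), with inference above it and a lower bound below it.

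The proofs borrow from three areas. The exponents for sums of likelihood ratios are those of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005), which Biroli and Mézard (2024) apply to kernel density estimation. Theorem 1 uses channel coding bounds in the style of Verdú and Han (1994) and Yassaee, Aref and Gohari (2013), and (1.1) contains the sphere-packing exponent of a very noisy channel (Gallager, 1968). Lemma 11 combines the global spectral argument of Heiman, Schechtman and Shraibman (2014) with a local expansion in the spirit of Keshavan, Montanari and Oh (2010). Simchowitz, Gupta and Zhang (2023) also use matrix completion to study distribution shift.

## 2 Forecast Confidence Intervals When Characteristics Co-move

### 2.1 The Model

Excess returns satisfy

$$y_{it}=\beta(x_{it})'f_t+u_{it},\qquad i\le N,\ t\le T.$$

The characteristics $x_{it}$ are known at the start of month $t$. The $K$ factors $f_t$ are latent and i.i.d., with mean $\lambda$ and covariance $\Sigma$. A constant factor can represent pervasive alphas. Write $v_t=f_t-\lambda$. The expected return is $g(x)=\beta(x)'\lambda$.

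Month $t$ has an unobserved state $s_t\sim\pi$. Given the states, $x_{it}\sim P_{s_t}$. Define

$$P=\int P_s\,d\pi(s),\qquad L(x,s)=\frac{dP_s}{dP}(x),\qquad I=\mathbb E\log L(x_{it},s_t).$$

We forecast at characteristics $x^\circ\sim P$ from a new month.

The four assumptions are stated in Section A.2.

- Assumption 1 asks for bounded, pervasive factors that are independent of states and characteristics.
- Assumption 2 permits serial dependence of range $m=T^{o(1)}$. Independent months correspond to $m=1$.
- Assumption 3 says that $L$ is a product of many terms close to one and that $I/\log T\to\kappa\in(0,\infty)$.
- Assumption 4 describes the function classes and defines $\nu\in\mathbb R$ by $N/p=T^{\nu+o(1)}$.

The results involve three exponents:

$$\gamma=(\sqrt\kappa-1)_+^2,\qquad e^*=\min\{1,(1+\nu-\gamma)_+\},\qquad
e(\kappa)=\begin{cases}1-2\kappa,&\kappa\le 1/4,\\ 2(1-\sqrt\kappa)^2,&1/4\le\kappa\le1,\\ 0,&\kappa\ge1.\end{cases}$$

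### 2.2 The Intuition of the Pooled Forecast Error

The pooled forecast $\hat g$ minimizes $\sum_{i,t}(y_{it}-h(x_{it}))^2$ over $h\in\mathcal G$. Given the states, the training distribution is $\bar P=T^{-1}\sum_tP_{s_t}$. A training observation with characteristics $x$ comes from month $t$ with probability

$$w_t(x)=\frac{L(x,s_t)}{\sum_{t'}L(x,s_{t'})},$$

where we set $w_t=1/T$ if the denominator vanishes. Given states and factors, the pooled loss therefore targets

$$G(x)=\sum_tw_t(x)\beta(x)'f_t=g(x)+\sum_tw_t(x)\beta(x)'v_t .$$

Without co-movement, $w_t=1/T$ and the shocks average out at rate $T^{-1/2}$. In general, the effective number of months is $T_{\rm eff}(x)=1/\sum_tw_t(x)^2$.

Our first theorem concerns in-sample error and needs no product structure. Let $\mathcal A=\int\sum_tw_t^2\,d\bar P$.

**Theorem 1.** *Suppose Assumptions 1, 2 and 4(a) hold. There are constants $c_1,C>0$ such that*

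$$c_1\,\mathbb E\mathcal A-T^{-1-\nu+o(1)}\le\mathbb E\int(\hat g-g)^2d\bar P\le C\,\mathbb E\mathcal A+T^{-1-\nu+o(1)}.$$

*If $m=1$ and $\nu>-1$, the middle term tends to zero if and only if $L(x_{11},s_1)/T\to0$ in probability.*

*Proof.* See Section A.3.1.

Out of sample, Assumption 3 gives the exact exponent.

**Theorem 2 (Pooled forecasts).** *Suppose Assumptions 1–3 and 4(a) hold and $e^*>e(\kappa)$. Then*

$$T_{\rm eff}(x^\circ)=T^{e(\kappa)+o_P(1)},\qquad|\hat g(x^\circ)-g(x^\circ)|=T^{-e(\kappa)/2+o_P(1)}.$$

*If also $\kappa>1$ and $m=1$, then $\hat g(x^\circ)-g(x^\circ)$ does not tend to zero in probability.*

*Proof.* See Section A.3.2.

The condition $e^*>e(\kappa)$ holds for every $\nu\ge\gamma$, so adding stocks does not improve this exponent.

LMNS propose two intervals centered at $\hat g(x^\circ)$. The first uses the standard error of a regression on $J$ basis functions $\Phi$:

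$$\mathrm{SE}_J^2=\sum_t\Big\{\Phi(x^\circ)'\hat\Gamma^{-1}\frac1{NT}\sum_i\Phi(x_{it})\hat e_{it}\Big\}^2.$$

Here $\hat\Gamma$ is the sample second-moment matrix of $\Phi$ and $\hat e_{it}=y_{it}-\hat g(x_{it})$.

The second refits the learner to $y^*_{it}=\hat g(x_{it})+\eta_t\hat e_{it}$, with i.i.d. standard normal $\eta_t$. Its half-width $q^*_\alpha$ is the bootstrap $1-\alpha$ quantile of $|\hat g^*(x^\circ)-\hat g(x^\circ)|$. We study the fully refitted version, which is also the version treated in their proof.

**Theorem 3 (Coverage).** *Suppose Assumptions 1–3 and 4(a) hold and $e^*>e(\kappa)$.*

*(i) If $J=T^{o(1)}$, the basis functions are uniformly bounded, and $\|\hat\Gamma^{-1}\|=O_P(1)$, then the coverage of the first interval tends to zero.*

*(ii) If $\kappa<1/4$, the coverage of the bootstrap interval tends to $1-\alpha$.*

*(iii) Suppose $\kappa>1$, $m=1$, and $\mathbb P(|\beta(x)'v_1|\le\epsilon)\le C_0\epsilon$ for all $x$ and $\epsilon>0$. Then the bootstrap coverage is at most $C\kappa^{-1/2}+o(1)$, where $C$ depends only on $C_0$, $\alpha$ and the bound $B$ in Assumption 1.*

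*Proof.* See Section A.3.3.

We leave bootstrap coverage for $1/4\le\kappa\le1$ unresolved.

### 2.3 Constructing a Valid Forecast Confidence Interval

The remedy is to give each month its own factor value, so that the learner has no need to infer the date. For a class $\mathcal B$ of $\mathbb R^K$-valued functions, compute

$$(\hat\beta,\hat f_1,\dots,\hat f_T)\in\arg\min_{b\in\mathcal B,\ |F_t|\le B}\ \sum_{i,t}\big(y_{it}-b(x_{it})'F_t\big)^2.\tag{2.1}$$

The forecast is $\tilde g(x)=\hat\beta(x)'\,T^{-1}\sum_t\hat f_t$.

A portfolio with weights $\omega_i$ and characteristics $x_i^\circ$ has exposure $\beta_\omega=\sum_i\omega_i\beta(x_i^\circ)$ and expected return $z_\omega=\beta_\omega'\lambda$. Set

$$\hat z_t=\sum_i\omega_i\hat\beta(x_i^\circ)'\hat f_t,\qquad \tilde z_\omega=\frac1T\sum_t\hat z_t,\qquad\widehat{\mathrm{SE}}_\omega^2=\frac1{T^2}\sum_t(\hat z_t-\tilde z_\omega)^2 .$$

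Thus $\hat z_t$ estimates the systematic return that today's portfolio would have earned in month $t$.

**Theorem 4 (Factor forecasts).** *Suppose Assumptions 1–3 and 4(b) hold, and let $\bar v=T^{-1}\sum_tv_t$.*

*(i) For every $\epsilon>0$,*

$$\int(\tilde g-g-\beta'\bar v)^2\,dP=O_P\big(T^{-(1+\nu-\gamma)+\epsilon}\big),\qquad|\tilde g(x^\circ)-g(x^\circ)|=O_P\big(T^{-e^*/2+\epsilon}\big).$$

*(ii) Let $\nu>\gamma$. Suppose the weights are nonrandom, $\sum_i|\omega_i|=O(1)$, and $\beta_\omega'\Sigma\beta_\omega$ exceeds a positive constant with probability tending to one. Then*

$$(\tilde z_\omega-z_\omega)/\widehat{\mathrm{SE}}_\omega\to^d\mathcal N(0,1).$$

*This includes individual stocks.*

*The bounds in (i) also hold conditionally on the states, on a set of state paths whose probability tends to one. On that set they are uniform over loadings and laws of $(f,u)$ satisfying Assumptions 1 and 4(b) with given constants.*

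*Proof.* See Section A.3.4.

The number of factors need not be known.

**Corollary 5.** *Suppose Assumptions 1–3 hold and $e^*>0$. For each $k$ up to a fixed $K_{\max}\ge K$, solve (2.1) with $k$ factors and a class that is bounded by $B$ and has entropy at most $p$. Suppose the class for $k=K$ satisfies Assumption 4(b). Then minimizing the residual sum of squares plus $k\,mp\log T$ selects $K$ with probability tending to one.*

*Proof.* See Section A.3.6.

### 2.4 Optimality

**Theorem 6 (Lower bound).** *Suppose Assumptions 2 and 3 hold and $N/p=T^{\nu+o(1)}$. Suppose $P$ is nonatomic and the state space $\mathcal S$ is finite, with $T\log|\mathcal S|\le p/2$.*

*For every $\epsilon>0$ there is a nonrandom class $\mathcal B$ of at most $e^p$ loading functions with the following property. On a set of state paths whose probability tends to one, every forecast $\check g$ satisfies*

$$\sup\ \mathbb P\Big(|\check g(x^\circ)-g(x^\circ)|>T^{-e^*/2-\epsilon}\ \Big|\ s_1,\dots,s_T\Big)\ge\frac13 .$$

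*The supremum is over $\beta\in\mathcal B$ and factor laws satisfying Assumption 1 with $K=1$, $B=2$, $c=1/5$ and standard normal errors. The forecast may use the states, the factors and $L$.*

*Proof.* See Section A.3.5.

In this sense $e^*$ is the minimax exponent. Root-$T$ accuracy is attainable for $\nu>\gamma$ and unattainable for $\nu<\gamma$, which is the threshold (1.1).

**Example.** Take $d$ pairs of rank-normalized characteristics $(x_{j1},x_{j2})\in[0,1]^2$, and put $\zeta_j(x)=(2x_{j1}-1)(2x_{j2}-1)$. Let $s$ be uniform on $\{-1,1\}^d$ and

$$L(x,s)=\prod_j\big(1+\delta s_j\zeta_j(x)\big),\qquad\delta\to0 .$$

Every characteristic is uniform in every month. Only the within-pair correlations $\pm\delta/3$ move, and $I\sim d\delta^2/18$.

The weights $w_t(x)$ are exactly a softmax of the scores $\sum_js_{tj}\operatorname{artanh}(\delta\zeta_j(x))$. Let $\mathcal B$ be a fixed-depth network class with at most $T$ bounded weights that contains $\beta$. Let $\mathcal G$ consist of the functions $b'(A_1-A_0A_2)$ with $b\in\mathcal B$. Here $(A_0,A_1,A_2)\in\mathbb R^{1+2K}$ is the output of such a softmax layer, with $T$ trainable score vectors in $[-1,1]^d$ and $T$ trainable values bounded by $C\log T$.

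If $d=T^{o(1)}$ and $N$ is polynomial in $T$, Assumption 4 holds with $p=T^{1+o(1)}$ and no approximation error. For instance, take independent months, $N=T^{3/2}$ and $\kappa=2$. The pooled forecast is then inconsistent, while (2.1) gives a valid root-$T$ interval.

## 3 Applications

### 3.1 Portfolio Selection under Uncertainty Aversion

Investors choose weights after seeing the forecasts, so they need intervals that hold for many portfolios at once. Define

$$q(\omega)=\sqrt{\chi^2_{K,1-\alpha}}\ \widehat{\mathrm{SE}}_\omega+\frac1{\sqrt T\log T}.$$

**Corollary 7.** *Suppose Assumptions 1–3 and 4(b) hold, $\nu>\gamma$, and the law of $f_t$ does not change with $T$. Fix $C_1>0$. With probability at least $1-\alpha-o(1)$, we have $|\tilde z_\omega-z_\omega|\le q(\omega)$ simultaneously for all $\omega$ with $N\sum_i\omega_i^2\le C_1$.*

*Proof.* See Section A.3.6.

This covers equally weighted decile portfolios sorted on any forecast. It also applies to an uncertainty-averse investor in the sense of Garlappi, Uppal and Wang (2007). Suppose she maximizes $\tilde z_\omega-q(\omega)$ less a given risk penalty over these portfolios. With the stated probability, her true objective is at least the value she computed.

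### 3.2 Checking a Data Set

The quantity $\mathcal A$ can be bounded from below without return data. Let $\hat w(x)$ be any fixed vector of predicted probabilities for the month of an observation. Its Brier score is the expected squared distance from $\hat w(x)$ to the indicator vector of the true month. This equals

$$1-\mathcal A+\int\sum_t(\hat w_t-w_t)^2\,d\bar P .$$

One minus the score of a month classifier on held-out stocks therefore estimates a lower bound for $\mathcal A$. By Theorem 1, a value far above $1/T$ warns that a flexible pooled learner will fit factor shocks.

## 4 Conclusion

In the model studied here, the accuracy of ML forecasts depends on how much characteristics reveal about the date. Flexible pooled least squares loses the root-$T$ rate and can be inconsistent. Joint estimation of loadings and factors attains the optimal exponent and gives a simple confidence interval above the threshold (1.1).

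The analysis treats exact least squares minimizers. It does not cover early stopping, interpolating networks, weak factors, long-lived states, or feedback from factor shocks to characteristics. Measuring $I$ in equity data is a natural next step.

## A Technical Appendix

### A.1 Intuition

Least squares controls the error in month $t$ only under $P_{s_t}$, whereas forecasting requires control under $P$. Comparing the two measures one month at a time costs a factor of about $T^\kappa$.

The low-rank structure lets the months help one another. It suffices that each typical $x$ be represented in $T^{\epsilon}$ months, and that the resulting links between characteristics and months be well mixed. For $\kappa>1$, the total weight of these links is about $T^{-\gamma}$. Lemma 11 shows that well-mixed links control the whole low-rank error. Proposition 12 constructs them. They are used only in the proof.

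### A.2 Assumptions

All objects may depend on $T$, except the constants $K$, $B\ge1$ and $c>0$. A variable $u$ is $B$-sub-Gaussian if $\mathbb Ee^{au}\le e^{a^2B^2/2}$ for all real $a$. The entropy of a class is the logarithm of its covering number at sup-norm radius $1/(NT)$. Minimizers are assumed to exist and be measurable.

**Assumption 1.** The $f_t$ are i.i.d. and independent of all states and characteristics. For all $x$ and $s$,

$$|\beta(x)|\le B,\quad|f_t|\le B,\quad\mathbb Ef_tf_t'\succeq cI_K,\quad\int\beta\beta'dP_s\succeq cI_K,\quad\sigma^2(x):=\beta(x)'\Sigma\beta(x)\ge c .$$

Given states, characteristics and factors, the $u_{it}$ are independent and $B$-sub-Gaussian.

**Assumption 2.** Each $s_t$ has law $\pi$, and $P_s\ll P$. Given all training states, $x_{it}\sim P_{s_t}$. There is an integer $m=T^{o(1)}$ such that, within each residue class of months modulo $m$:

- the states are independent;
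- the $x_{it}$ are independent given all training states.

The forecast characteristics $x_1^\circ,\dots,x_N^\circ$ each have law $P$. They are jointly independent of the training sample, including its states and factors.

For $(m-1)$-dependent data, the last condition means forecasting at least $m$ months after training ends. We write $x^\circ=x_1^\circ$.

**Assumption 3.** Write $x=(x_1,\dots,x_d)$ and $s=(s_1,\dots,s_d)$ in blocks. The measures $P$ and $\pi$ are products, and

$$L(x,s)=\prod_{j=1}^d\big(1+r_j(x_j,s_j)\big).$$

Each $r_j$ integrates to zero in either argument, and $|r_j|\le\delta\to0$. Also $I/\log T\to\kappa\in(0,\infty)$.

**Assumption 4.** We have $p\ge T\log(NT)$ and $N/p=T^{\nu+o(1)}$.

(a) The class $\mathcal G$ has entropy at most $p$ and is bounded by some $M=T^{o(1)}$. For all values of the states and factors, and all $|\eta_t|\le\log T$, it contains a function uniformly within $\sqrt{p/(NT)}$ of

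$$G^\eta=G+\sum_tw_t\eta_t(\beta'f_t-G).$$

Only $\eta=0$ is needed outside the bootstrap results.

(b) The class $\mathcal B$ has entropy at most $p$ and is bounded by $B$. It contains a function uniformly within $\sqrt{p/(NT)}$ of $\beta$.

### A.3 Proofs

The constant $C$ may change from line to line. We call a sequence *negligible* if it is smaller than every power of $1/T$. Write $L_t=L(x,s_t)$, $Z(x)=T^{-1}\sum_tL_t=d\bar P/dP$, and $\theta=\kappa^{-1/2}$.

#### A.3.1 Proof of Theorem 1

We start with a least squares bound, proved by the offset method of Liang, Rakhlin and Sridharan (2015). A subscript $n$ denotes an empirical norm or inner product.

**Lemma 8.** *Let $Y_k=\mu_k(X_k)+u_k$ for $k\le n$, with $|\mu_k|\le M$ and $M\ge1$. Suppose the $X_k$ form $m$ groups, each consisting of independent variables. Given all $X_k$, let the $u_k$ be independent and $M$-sub-Gaussian. Let $Q$ be the average of the laws $Q_k$ of the $X_k$, and put $\mu=n^{-1}\sum_k\mu_k\,dQ_k/dQ$.*

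*Let $\mathcal H$ be bounded by $M$ and have a sup-norm $(M/n)$-net of size at most $e^p$, where $p\ge1$. For $\Delta=h-\mu$, define*

$$\Xi(h)=\tfrac18\|\Delta\|_Q^2-\tfrac12\|\Delta\|_n^2+2\langle Y-\mu,\Delta\rangle_n .$$

*Then $\mathbb E\sup_{\mathcal H}\Xi_+\le CmM^2p/n$. If $\hat h$ is the least squares fit to $Y_k+\zeta_k$, for arbitrary random $\zeta_k$, then*

$$\mathbb E\big(\|\hat h-\mu\|_n^2+\|\hat h-\mu\|_Q^2\big)\le C\Big(\frac{mM^2p}n+\inf_{h\in\mathcal H}\|h-\mu\|_Q^2+\mathbb E\|\zeta\|_n^2\Big).$$

*Proof.* Fix $h$ and let $a=1/(200mM^2)$. Integrating out the $u_k$ and using $2a^2M^2\le a/4$ gives

$$\mathbb Ee^{an\Xi(h)}\le\mathbb E\exp\Big\{\frac{an}8\|\Delta\|_Q^2+a\sum_kD_k\Big\},\qquad D_k=\big[2(\mu_k-\mu)\Delta-\tfrac14\Delta^2\big](X_k).$$

The definition of $\mu$ implies $\sum_k\mathbb ED_k=-n\|\Delta\|_Q^2/4$. Also $|D_k|\le5M|\Delta(X_k)|\le10M^2$. Apply Hölder's inequality across groups, and $e^y\le1+y+y^2$ for $|y|\le1$ within groups. This gives

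$$\mathbb E\exp\Big\{a\sum_k(D_k-\mathbb ED_k)\Big\}\le\exp\{25ma^2M^2n\|\Delta\|_Q^2\}=\exp\Big\{\frac{an}8\|\Delta\|_Q^2\Big\}.$$

Hence $\mathbb Ee^{an\Xi(h)}\le1$, and the expected maximum of $\Xi_+$ over the net is at most $(p+1)/(an)$. Passing from the net to $\mathcal H$ adds at most $CM^2/n$.

For the second claim, compare the loss of $\hat h$ with that of a fixed $h_0\in\mathcal H$. Put $\hat\Delta=\hat h-\mu$ and $\Delta_0=h_0-\mu$. Using $2\langle\zeta,\hat\Delta\rangle_n\le\frac14\|\hat\Delta\|_n^2+4\|\zeta\|_n^2$, we obtain

$$\tfrac14\|\hat\Delta\|_n^2+\tfrac18\|\hat\Delta\|_Q^2\le\sup_{\mathcal H}\Xi+2\|\Delta_0\|_n^2+5\|\zeta\|_n^2-2\langle Y-\mu,\Delta_0\rangle_n .$$

The last term has mean zero. ∎

*Proof of Theorem 1.* Apply Lemma 8 conditionally on states and factors. Here $Q=\bar P$ and $\mu=G$, so

$$\mathbb E\big(\|\hat g-G\|_n^2+\|\hat g-G\|_{\bar P}^2\big)\le T^{-1-\nu+o(1)}.\tag{A.1}$$

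Independence of the shocks gives $\mathbb E\|G-g\|_{\bar P}^2=\mathbb E\int\sigma^2\sum_tw_t^2\,d\bar P$. This lies between $c\,\mathbb E\mathcal A$ and $B^4\,\mathbb E\mathcal A$, which proves the two-sided bound.

Now let $m=1$ and $\ell=L(x_{11},s_1)$. By exchangeability, $\mathbb E\mathcal A=\mathbb Ew_1(x_{11})$. Given $(x_{11},s_1)$, the sum $\sum_{t\ge2}L(x_{11},s_t)$ has mean $T-1$. Jensen's inequality then gives the first bound in

$$\mathbb E\frac{\ell}{\ell+T-1}\le\mathbb E\mathcal A\le\epsilon+\mathbb P(\ell>\epsilon T).$$

The second holds for every $\epsilon>0$. It follows by integrating

$$Z\sum_tw_t^2\le\frac{\max_tL_t}T\le\epsilon+\frac1T\sum_tL_t1\{L_t>\epsilon T\}.$$

Thus $\mathbb E\mathcal A\to0$ exactly when $\ell/T\to0$ in probability. ∎

#### A.3.2 Proof of Theorem 2

Let $V(x)=\sum_j\int r_j(x_j,\cdot)^2d\pi_j$ and $\bar V=\int V\,dP$. Expanding $(1+r)\log(1+r)$ gives $I=\frac12\bar V(1+O(\delta))$. Hence $\bar V=(2\kappa+o(1))\log T$.

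Call $x$ *typical* if $|V(x)/\bar V-1|\le\sqrt\delta$. The terms of $V$ are independent and lie in $[0,\delta^2]$. By Chernoff's bound, atypical points have probability at most $2e^{-\bar V/(3\delta)}$, which is negligible. Define typical states symmetrically. The same bound holds for them.

Fix a typical $x$ and put $\psi(a)=\log\int L(x,\cdot)^ad\pi$. Under the tilted law $d\pi_a=e^{-\psi(a)}L^ad\pi$, the state coordinates are independent, each with density $1+O(\delta)$. Writing a variance as half the mean squared difference of two independent copies gives $\psi''(a)=(1+O(\delta))V(x)$. Since $\psi(0)=\psi(1)=0$,

$$\frac{(\psi,\psi',\psi'')(a)}{\log T}\to\big(\kappa a(a-1),\ \kappa(2a-1),\ 2\kappa\big),\tag{A.2}$$

uniformly over typical $x$ and bounded $a$.

**Lemma 9.** *The following hold uniformly over typical $x$.*

*(i) For fixed $0<a<\theta$ and $\epsilon>0$, with probability tending to one at least $T^{1-\kappa a^2-\epsilon}$ months have $L_t\ge T^{\kappa(2a-1)-\epsilon}$.*

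*(ii) For fixed $q>0$, we have $\sum_tL_t^q=T^{\Lambda(q)+o_P(1)}$, where*

$$\Lambda(q)=\begin{cases}1+\kappa q(q-1),&q\le\theta,\\ q(2\sqrt\kappa-\kappa),&q\ge\theta.\end{cases}$$

*Proof.* By Chebyshev's inequality, the event $|\log L-\psi'(a)|\le(\log T)^{2/3}$ has $\pi_a$-probability tending to one. Its $\pi$-probability is therefore $e^{\psi(a)-a\psi'(a)}T^{o(1)}=T^{-\kappa a^2+o(1)}$. One residue class contains $T^{1-o(1)}$ independent states, so binomial concentration proves (i).

Letting $a\uparrow\min(q,\theta)$ in (i) gives the lower bound in (ii). For the upper bound, take $a=\min(q,\theta)$. Then $(\sum_tL_t^q)^{a/q}\le\sum_tL_t^a$, and the right side has mean $T^{1+\kappa a(a-1)+o(1)}$. Apply Markov's inequality. ∎

**Lemma 10.** *If $\kappa>1$ and $m=1$, then $\mathbb E\sum_tw_t(x)^2\ge1-\theta-o(1)$ uniformly over typical $x$.*

*Proof.* By (A.2) and continuity, there is $a=a_T\to\theta<1$ with $Te^{\psi(a)-a\psi'(a)}=\sqrt{2\pi\psi''(a)}$. Put $W=\log L-\psi'(a)$ and $\varsigma^2=\psi''(a)$.

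Under $\pi_a$, $W$ is a sum of independent centered terms bounded by $C\delta$. By the Berry–Esseen theorem, its distribution function is uniformly within $C\delta/\varsigma$ of that of $\mathcal N(0,\varsigma^2)$.

Fix $u>0$, and let $U(z)$ be either $1-e^{-uz}$ or $z^2e^{-uz}$. For $a$ near $\theta$, the functions $y\mapsto e^{-ay}U(e^y)$ have uniformly bounded variation and a common integrable envelope. Since $\delta\to0$ and $\varsigma\to\infty$,

$$T\,\mathbb E_\pi U(e^W)=\sqrt{2\pi}\,\varsigma\ \mathbb E_{\pi_a}\big[e^{-aW}U(e^W)\big]\to\int_0^\infty U(z)z^{-\theta-1}dz .$$

The two limits are $\Gamma(1-\theta)u^\theta/\theta$ and $\Gamma(2-\theta)u^{\theta-2}$. The identity $y^{-2}=\int_0^\infty ue^{-uy}du$ gives

$$\mathbb E\sum_tw_t^2=\int_0^\infty u\ T\,\mathbb E_\pi\big[e^{2W}e^{-ue^W}\big]\big(\mathbb E_\pi e^{-ue^W}\big)^{T-1}du .$$

By Fatou's lemma, its lower limit along any sequence of typical points is at least

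$$\int_0^\infty\Gamma(2-\theta)u^{\theta-1}e^{-\Gamma(1-\theta)u^\theta/\theta}du=1-\theta.\qquad∎$$

*Proof of Theorem 2.* Condition on a typical $x^\circ=x$. Lemma 9 gives

$$Z=T^{-\gamma+o_P(1)},\qquad T_{\rm eff}=T^{2\Lambda(1)-\Lambda(2)+o_P(1)}=T^{e(\kappa)+o_P(1)}.$$

By (A.1), the unconditional mean of $Z(x^\circ)(\hat g-G)^2(x^\circ)$ is at most $T^{-1-\nu+o(1)}$. Write $\xi_t=\beta(x^\circ)'v_t$ and $\bar\xi=\sum_tw_t\xi_t$. Since $1+\nu-\gamma>e(\kappa)$, there is $\epsilon_0>0$ with

$$\hat g(x^\circ)-g(x^\circ)=\bar\xi+O_P\big(T^{-e(\kappa)/2-\epsilon_0}\big).\tag{A.3}$$

Given $x^\circ$ and the states, $\bar\xi$ has mean zero and variance $\sigma^2(x^\circ)/T_{\rm eff}$. This proves the upper bound on the error.

For the lower bound we use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose that $n_1$ summands of an independent sum each put mass at most $1-c_2$ on every interval of length $c_2\ell$. Then the sum puts mass at most $C(c_2)/\sqrt{n_1}$ on every interval of length $\ell$.

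The $\xi_t$ are bounded and have variance at least $c$. So the hypothesis holds for every summand $L_t\xi_t$ with $L_t\ge\ell$, for some $c_2$ depending only on $B$ and $c$. Take $\ell$ and $n_1\to\infty$ from Lemma 9(i). With probability tending to one, $|\sum_tL_t\xi_t|\ge\ell\,n_1^{1/2-\epsilon}$. Letting $a\uparrow\min(2,\theta)$ and $\epsilon\downarrow0$ gives

$$\Big|\sum_tL_t\xi_t\Big|\ge T^{\Lambda(2)/2-o_P(1)}.$$

Divide by $\sum_tL_t$ and use (A.3).

Finally, if $\kappa>1$ and $m=1$, Lemma 10 gives $\liminf\mathbb E\bar\xi^2\ge c(1-\theta)>0$. Since $\bar\xi$ is bounded, it does not tend to zero in probability. ∎

#### A.3.3 Proof of Theorem 3

For (i), the Cauchy–Schwarz inequality gives

$$\mathrm{SE}_J^2\le O_P(J^2/T)\cdot\frac1{NT}\sum_{i,t}\hat e_{it}^2=O_P(T^{-1+o(1)}).$$

Since $e(\kappa)<1$, Theorem 2 proves the claim.

For the bootstrap, write

$$y_{it}^*=\big[G(x_{it})+\eta_t(y_{it}-G(x_{it}))\big]+(1-\eta_t)(\hat g-G)(x_{it}).$$

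Condition on states, factors and multipliers. We may assume $\max_t|\eta_t|\le\log T$. Apply Lemma 8 with the bracket as $Y$ and the last term as $\zeta$, replacing $M$ by $M+C\log T$. The regression function is $G^\eta$, and (A.1) bounds $\zeta$. Hence $\mathbb E\|\hat g^*-G^\eta\|_{\bar P}^2\le T^{-1-\nu+o(1)}$. As in (A.3),

$$\hat g^*(x^\circ)-\hat g(x^\circ)=\sum_tw_t\eta_t(\xi_t-\bar\xi)+o_P(T_{\rm eff}^{-1/2}).$$

Given everything except the multipliers, the sum is $\mathcal N(0,S^2)$, with $S^2=\sum_tw_t^2(\xi_t-\bar\xi)^2\le4B^4/T_{\rm eff}$. Let $z$ be the standard normal $1-\alpha/2$ quantile. Then

$$q^*_\alpha=zS+o_P(T_{\rm eff}^{-1/2}).\tag{A.4}$$

For (ii), choose $q\in(2,\theta)$. Then $\Lambda(q)-\frac q2\Lambda(2)=(q-2)(\kappa q-\frac12)<0$. Lemma 9 therefore gives Lyapunov's condition for $\bar\xi$, and also $T_{\rm eff}\max_tw_t^2\to^P0$. It follows that $\sqrt{T_{\rm eff}}\,\bar\xi/\sigma(x^\circ)\to^d\mathcal N(0,1)$. By Chebyshev's inequality and $\bar\xi\to^P0$, we also have $T_{\rm eff}S^2-\sigma^2(x^\circ)\to^P0$. Now (A.3) and (A.4) prove (ii).

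For (iii), let $t^*$ maximize $w_t$ and put $w^*=w_{t^*}$. Since $|\xi_t-\xi_{t'}|\le2B^2$,

$$|\bar\xi-\xi_{t^*}|\le2B^2(1-w^*),\qquad S\le\sum_tw_t|\xi_t-\bar\xi|\le4B^2(1-w^*).$$

Coverage therefore requires $|\xi_{t^*}|\le(2+4z)B^2(1-w^*)+o_P(1)$. Given $x^\circ$ and the states, $\xi_{t^*}$ has the law of $\beta(x^\circ)'v_1$. So the coverage probability is at most

$$C_0(2+4z)B^2\,\mathbb E(1-w^*)+o(1).$$

Since $w^*\ge\sum_tw_t^2$, Lemma 10 gives $\mathbb E(1-w^*)\le\kappa^{-1/2}+o(1)$. ∎

#### A.3.4 Proof of Theorem 4

Let $\mathsf E$ denote integration over $x\sim P$ and an independent uniform $t\in\{1,\dots,T\}$. For functions of $(x,t)$, let $\|\cdot\|$ be the corresponding $L^2$ norm. For any $b$ and $(F_t)$ bounded by $B$, write

$$\Delta(x,t)=b(x)'F_t-\beta(x)'f_t .$$

**Lemma 11.** *Let $\beta$ and $(f_t)$ be bounded by $B$. Suppose $k(x,t)\ge0$ satisfies:*

*(a) $|\mathsf E[(k-1)A_1(x)A_2(t)]|\le\rho\|A_1\|\|A_2\|$ for all bounded $A_1$ and $A_2$;*

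*(b) $\int k(x,t)\beta\beta'dP\succeq c_0I_K$ for every $t$;*

*(c) $T^{-1}\sum_tk(x,t)f_tf_t'\succeq c_0I_K$ for every $x$.*

*There are $\rho_0,C>0$, depending only on $K$, $B$ and $c_0$, such that $\rho\le\rho_0$ implies $\mathsf E\Delta^2\le C\,\mathsf E[k\Delta^2]$ for every such $\Delta$.*

*Proof.* For small $\rho$, conditions (a)–(c) imply $\mathsf E\beta\beta'\succeq\frac{c_0}2I_K$ and $\mathsf Eff'\succeq\frac{c_0}2I_K$.

*Step 1: large errors.* The function $\Delta^2$ is a sum of $4K^2$ products $A_1(x)A_2(t)$, with each factor bounded by $B^2$. By (a), $|\mathsf E(k-1)\Delta^2|\le4K^2B^4\rho$. If $\|\Delta\|^2\ge8K^2B^4\rho$, the claim holds with $C=2$. We may therefore assume $\|\Delta\|^2\le C\rho$.

*Step 2: alignment.* Regress $b$ on $\beta$ in $L^2(P)$, so that $b=H\beta+b^\perp$ with $\mathsf Eb^\perp\beta'=0$. The matrix $H$ has operator norm at most $C$. Put $\phi_t=H'F_t-f_t$. Orthogonality gives

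$$\|\Delta\|^2=\|\beta'\phi\|^2+\|b^{\perp\prime}F\|^2\ge\tfrac{c_0}2\|\phi\|^2.\tag{A.5}$$

Thus $\|\phi\|$ is small, and $\mathsf E(f+\phi)(f+\phi)'\succeq\frac{c_0}8I_K$. Since $f_t+\phi_t=H'F_t$ and $|F_t|\le B$, the matrix $H$ has an inverse of norm at most $C$.

Put $\chi=H^{-1}b^\perp$. Both $\chi$ and $\phi$ are uniformly bounded by $C$, and $\mathsf E\chi\beta'=0$. Moreover,

$$\Delta=\beta'\phi+\chi'f+\chi'\phi .$$

The second term in the middle of (A.5) equals $\|\chi'(f+\phi)\|^2$, which is at least $\frac{c_0}8\|\chi\|^2$. With $R^2=\|\phi\|^2+\|\chi\|^2$, we obtain $R^2\le C\|\Delta\|^2\le C\rho$. Boundedness also gives $\|\Delta\|^2\le CR^2$.

*Step 3: small errors.* Conditions (b) and (c) give

$$\mathsf Ek(\beta'\phi)^2+\mathsf Ek(\chi'f)^2\ge c_0R^2 .$$

The cross term is $\sum_{l,l'}\mathsf E[k\,(\beta_l\chi_{l'})(\phi_lf_{l'})]$. Each $\beta_l\chi_{l'}$ has mean zero, so (a) bounds its absolute value by $C\rho R^2$. By (a) and boundedness again,

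$$\mathsf Ek(\chi'\phi)^2\le\mathsf Ek|\chi|^2|\phi|^2\le\|\chi\|^2\|\phi\|^2+C\rho\|\chi\|\|\phi\|\le C\rho R^2 .$$

Using $(y_1+y_2)^2\ge y_1^2/2-y_2^2$, we conclude that $\mathsf Ek\Delta^2\ge(c_0/2-C\rho)R^2\ge\|\Delta\|^2/C$ for small $\rho$. ∎

**Proposition 12.** *Suppose Assumptions 1–3 hold, and fix $\epsilon>0$. There is a negligible sequence $\tau_T$ such that, with probability tending to one, all $\Delta$ simultaneously satisfy*

$$\mathsf E\Delta^2\le CT^{\gamma+\epsilon}\,\frac1T\sum_t\int\Delta(x,t)^2dP_{s_t}(x)+\tau_T.\tag{A.6}$$

*This also holds conditionally on the states, uniformly over loadings and factor laws, on a set of state paths whose probability tends to one. That set depends on neither the loadings nor the factor law.*

*Proof.* We construct a kernel for Lemma 11. Choose $a\in(0,\min\{1,\theta\})$ with $\kappa(1-a)^2<\gamma+\epsilon$, and then $\epsilon_1\in(0,1-\kappa a^2)$. Define

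$$h(x,s)=\prod_j\big(1+a\,r_j(x_j,s_j)\big),\qquad\mathcal E=\{h\le T^{1-\epsilon_1}\}\cap\{h\le T^{\gamma+\epsilon}L\},$$

$$k_0(x,s)=h(x,s)\,1_{\mathcal E}\,1\{x\text{ and }s\text{ are typical}\}.$$

The kernel $h$ integrates to one in each argument.

*Step 1: truncation removes little mass.* Fix a typical $x$. Under $h\,d\pi$ the state coordinates are independent. Second-order expansions show that $\log h$ has mean $(\kappa a^2+o(1))\log T$ and $\log L$ has mean $(\kappa(2a-1)+o(1))\log T$. Both have variance $O(\log T)$, and the means differ by $(\kappa(1-a)^2+o(1))\log T$.

Chebyshev's inequality gives $\int h1_{\mathcal E^c}d\pi=O(1/\log T)$. On $\mathcal E$ we have $h\le T$, so atypical states contribute negligibly. The same argument applies with $x$ and $s$ exchanged. Hence

$$\sup_{x\text{ typical}}\int(h-k_0)\,d\pi+\sup_{s\text{ typical}}\int(h-k_0)\,dP\to0.\tag{A.7}$$

*Step 2: the population operator.* View kernels as operators from $L^2(\pi)$ to $L^2(P)$. The kernel $1+ar_j$ fixes constants. It maps centered functions to centered functions with norm at most $\delta$. Taking tensor products gives $\|h-1\|_{\rm op}\le\delta$, as in Witsenhausen (1975).

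On pairs of typical points, $h-k_0$ has operator norm $o(1)$ by (A.7) and Schur's test. Restricting $h-1$ to these pairs does not increase its norm. Restricting the constant kernel changes it by $o(1)$ in norm. Therefore $\|k_0-1\|_{\rm op}\to0$.

*Step 3: condition (a).* Put $Y_t=k_0(\cdot,s_t)-1\in L^2(P)$. Then $\|Y_t\|^2\le T^{1-\epsilon_1}+1$, and $\|\mathbb EY_t\otimes Y_t\|_{\rm op}=\|k_0-1\|_{\rm op}^2$.

We use Rudelson's (1999) lemma, applied in the span of the vectors. For $n\ge2$ fixed vectors in a Hilbert space and independent random signs $\varepsilon_t$, it states that

$$\mathbb E\Big\|\sum_t\varepsilon_tY_t\otimes Y_t\Big\|_{\rm op}\le C\sqrt{\log n}\ \max_t\|Y_t\|\ \Big\|\sum_tY_t\otimes Y_t\Big\|_{\rm op}^{1/2}.$$

A residue class has $n=T^{1-o(1)}$ independent states. Symmetrization then gives, for sums over that class,

$$\mathbb E\Big\|\frac1n\sum_tY_t\otimes Y_t\Big\|_{\rm op}\le2\|k_0-1\|_{\rm op}^2+\frac{CT^{1-\epsilon_1}\log T}n\to0 .$$

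Averaging over classes shows that $\|T^{-1}\sum_tY_t\otimes Y_t\|_{\rm op}\to^P0$. By Cauchy–Schwarz, $k_0(x,s_t)$ satisfies (a) with $\rho=o_P(1)$.

*Step 4: condition (b).* Form $s'$ from $s$ by keeping each coordinate with probability $a$ and otherwise redrawing it. Then $h(x,s)=\mathbb EL(x,s')$. Assumption 1 gives $\int h(x,s)\beta\beta'dP\succeq cI_K$ for every $s$. With probability tending to one, all $s_t$ are typical. On that event, (A.7) gives (b) for $k_0$ with constant $c/2$.

*Step 5: condition (c).* Fix a typical $x$. The variables $k_0(x,s_t)$ lie in $[0,T^{1-\epsilon_1}]$ and have mean $1-o(1)$. Chernoff's bound in each residue class shows that $T^{-1}\sum_tk_0(x,s_t)\ge1/2$, except with negligible probability. By Fubini's theorem and Markov's inequality, the set of $x$ violating this bound has negligible $P$-measure with probability tending to one. All events used so far depend only on the states.

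Now fix the states and an $x$ satisfying the bound. The normalized weights $k_0(x,s_t)/\sum_{t'}k_0(x,s_{t'})$ are at most $2T^{-\epsilon_1}$. Hoeffding's inequality, applied to each matrix entry, gives

$$\frac1T\sum_tk_0(x,s_t)f_tf_t'\succeq\frac c4I_K,$$

except with probability at most $2K^2e^{-T^{\epsilon_1}/C}$. Let $\mathcal X_0$ be the set of all $x$ for which this matrix inequality fails. With conditional probability tending to one, $P(\mathcal X_0)$ is negligible and $T^{-1}\sum_tf_tf_t'\succeq\frac c4I_K$.

*Step 6: conclusion.* Set $k(x,t)=k_0(x,s_t)+1\{x\in\mathcal X_0\}$. This kernel satisfies (b) and (c) with $c_0=c/4$. The added term increases $\rho$ by at most $P(\mathcal X_0)^{1/2}$. Apply Lemma 11, and use $k_0\le T^{\gamma+\epsilon}L$ and $|\Delta|\le2B^2$. ∎

*Proof of Theorem 4.* Condition on states and factors. Apply Lemma 8 with covariate $(x_{it},t)$, regression function $\beta(x)'f_t$, and $M=2B^2$. The class in (2.1) has a net of the required radius, with log size at most $p+KT\log(CNT)\le Cp$. Writing $\hat\Delta=\hat\beta'\hat f_t-\beta'f_t$, we get

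$$\mathbb E\,\frac1T\sum_t\int\hat\Delta^2dP_{s_t}\le\frac{Cmp}{NT}=T^{-1-\nu+o(1)}.$$

Proposition 12 now yields, for every $\epsilon>0$,

$$\mathsf E\hat\Delta^2=O_P\big(T^{-(1+\nu-\gamma)+\epsilon}\big).\tag{A.8}$$

Since $\tilde g-g-\beta'\bar v=T^{-1}\sum_t\hat\Delta(\cdot,t)$, Jensen's inequality proves the first bound in (i). The second follows from Markov's inequality, $\bar v=O_P(T^{-1/2})$ and boundedness of $\tilde g-g$. Every step is conditional on the states and uniform as claimed.

For (ii), define $\mathcal R_\omega^2=T^{-1}\sum_t(\hat z_t-\beta_\omega'f_t)^2$. Each $x_i^\circ$ has law $P$ and is independent of the fit. Minkowski's inequality, (A.8) and $\nu>\gamma$ therefore give $\mathcal R_\omega=o_P(T^{-1/2})$.

The sample mean and sample standard deviation of $\hat z_t$ each differ by at most $\mathcal R_\omega$ from those of $\beta_\omega'f_t$. Given the forecast characteristics, the latter variables are i.i.d. and bounded, with mean $z_\omega$. Their variance is bounded below with probability tending to one. Their $t$-statistic is thus asymptotically standard normal, which proves (ii). ∎

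#### A.3.5 Proof of Theorem 6

We use Assouad's method. Partition the characteristic space into $J=\lfloor p/2\rfloor$ cells of $P$-measure $1/J$. Let $j(x)$ be the cell containing $x$. Put

$$z_0=T^{-\gamma+\epsilon},\qquad\varepsilon^2=\min\Big\{\frac14,\frac J{32NTz_0}\Big\}.$$

For a path $\mathbf s\in\mathcal S^T$, let $Z_{\mathbf s}$ be the corresponding density $Z$. Let $\mathcal B$ consist of the constant $1$ and all functions

$$b_{\mathbf s,\tau}(x)=1+\varepsilon\,\tau_{j(x)}1\{Z_{\mathbf s}(x)\le z_0\},\qquad\mathbf s\in\mathcal S^T,\ \tau\in\{-1,1\}^J .$$

This class is nonrandom, takes values in $[1/2,3/2]$, and has at most $2^J|\mathcal S|^T+1\le e^p$ elements. By Lemma 9, $P(Z_{\mathbf s}\le z_0)\to1$ on a set of paths whose probability tends to one. Condition on such a path.

Let $f_t$ be uniform on $\{0,2\}$ and let $\beta=b_{\mathbf s,\tau}$, so that $g=\beta$. Consider two sign vectors that differ only in coordinate $j$. The Kullback–Leibler divergence between the two laws of the data, including the factors, is

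$$\tfrac12(2\varepsilon)^2\,\mathbb Ef_t^2\cdot NT\int_{\text{cell }j}Z_{\mathbf s}1\{Z_{\mathbf s}\le z_0\}\,dP\le\frac{4\varepsilon^2NTz_0}J\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Now condition on the forecast characteristics, with $Z_{\mathbf s}(x^\circ)\le z_0$. Flipping $\tau_{j(x^\circ)}$ changes $g(x^\circ)$ by $2\varepsilon$. Averaged over uniform $\tau$, any forecast therefore errs by at least $\varepsilon$ with probability at least $3/8$. Integrating over the forecast characteristics, some $\tau$ has error probability at least $3/8-o(1)$. For large $T$,

$$\varepsilon>T^{-(1+\nu-\gamma)_+/2-\epsilon}.$$

This proves the theorem when $1+\nu-\gamma\le1$.

Otherwise $e^*=1$. Take $\beta=1$, and let $f_t\in\{0,2\}$ with $\mathbb P(f_t=2)$ equal to either $1/2$ or $1/2+T^{-1/2-\epsilon/2}$. The divergence between the two laws of the data is $O(T^{-\epsilon})$. The expected returns differ by $2T^{-1/2-\epsilon/2}$. Under one of the two laws, any forecast errs by more than $T^{-1/2-\epsilon}$ with probability at least $1/2-o(1)$. ∎

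#### A.3.6 Proofs of Corollaries 5 and 7

*Proof of Corollary 5.* Let $\mathrm{RSS}_k$ be the minimum in (2.1) with $k$ factors, and let $\hat\Delta_k$ be the fitted error. The first claim of Lemma 8 gives

$$\mathrm{RSS}_k-\sum_{i,t}u_{it}^2\ge\frac N8\sum_t\int\hat\Delta_k^2\,dP_{s_t}-O_P(mp).$$

Evaluating the loss at the approximant of $\beta$ and the true factors gives $\mathrm{RSS}_K-\sum_{i,t}u_{it}^2\le O_P(p)$. The penalty therefore rules out $k>K$.

For $k<K$, pad the fitted loadings and factors with zeros. The matrix $H$ in Lemma 11 is then singular. For a unit vector $e$ with $He=0$, we have $e'\phi_t=-e'f_t$. Inequality (A.5), whose derivation does not require $\Delta$ to be small, then bounds $\mathsf E\hat\Delta_k^2$ away from zero.

By (A.6), $N\sum_t\int\hat\Delta_k^2\,dP_{s_t}\ge pT^{1+\nu-\gamma-\epsilon+o(1)}$ with probability tending to one. Since $e^*>0$, this dominates $mp\log T$ for small $\epsilon$. ∎

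*Proof of Corollary 7.* By Cauchy–Schwarz and (A.8), there is $\epsilon>0$ with

$$\sup_\omega\mathcal R_\omega^2\le\frac{C_1}{NT}\sum_{i,t}\hat\Delta(x_i^\circ,t)^2=O_P(T^{-1-\epsilon}).$$

Let $\hat\Sigma$ be the sample covariance of the $f_t$, with divisor $T$. With probability tending to one it has the same range as $\Sigma$. In that case, for every $\omega$,

$$|\tilde z_\omega-z_\omega|\le\big(T\bar v'\hat\Sigma^+\bar v\big)^{1/2}\big(\widehat{\mathrm{SE}}_\omega+T^{-1/2}\mathcal R_\omega\big)+\mathcal R_\omega .$$

The statistic $T\bar v'\hat\Sigma^+\bar v$ converges to a chi-squared variable with $\operatorname{rank}\Sigma\le K$ degrees of freedom. The terms in $\mathcal R_\omega$ are uniformly $o_P(1/(\sqrt T\log T))$. ∎
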